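# Sharp Residual Rates for Krasnoselskii–Mann Type Iterations with Two Nonexpansive Mappings and Variable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the scheme $x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n$ for two nonexpansive mappings with a common fixed point in a real Hilbert space. Assume that the three weights sum to one and are bounded away from zero. Over all weights whose ratio $\gamma_k/(\beta_k+\gamma_k)$ oscillates by at most $s\le1$, the worst case of $\|x_n-T_1x_n\|+\|x_n-T_2x_n\|$ has exact order $n^{-1/4}+s^{1/2}$. If instead the increments of the ratio have $\ell^q$-norm at most $s$, the exact order is $n^{-1/4}+s^{\theta(q)}$, where $\theta(q)=q/(3q-2)$ for $1\le q\le2$ and $\theta(q)=q/(4q-4)$ for $q\ge2$. The lower bounds hold already for orthogonal matrices. Thus the Baillon–Bruck estimate for one mapping has no analogue for two mappings with freely varying weights. Even monotone weights arbitrarily close to constants can give an orbit whose residual tends to zero arbitrarily slowly along a subsequence.

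**Keywords:** Fixed point, Hilbert space, Mann iteration, Nonexpansive mapping, Asymptotic regularity, Lower bound.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. A mapping $T:C\to C$ is nonexpansive when its Lipschitz constant is at most one, and $F(T)$ denotes its set of fixed points. The Krasnoselskii–Mann iteration [12, 14] is

$$x_{n+1}=(1-\mu_n)x_n+\mu_nTx_n,\qquad \mu_n\in[0,1].$$

Its residual is controlled by $\tau_n=\sum_{k<n}\mu_k(1-\mu_k)$. For bounded convex subsets of normed spaces, a bound of order $\tau_n^{-1/2}$ was conjectured by Baillon and Bruck [1], proved by Cominetti, Soto and Vaisman [5], and shown to be sharp by Bravo and Cominetti [3]. In a Hilbert space it has the following form.

**Theorem 1.1.** [5, Proposition 11] If $T$ is nonexpansive, $F(T)\ne\emptyset$ and $\tau_n>0$, then $\|x_n-Tx_n\|\le d(x_0,F(T))\,\tau_n^{-1/2}$.

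No regularity of $\{\mu_n\}$ is needed here. Kanzow and Shehu [10] added perturbations to the iteration, and Firmino and Leuştean [8] computed rates for that version.

In 2023, Moradi and Mohitazar [15] passed to two nonexpansive mappings $T_1,T_2:C\to C$ with $F=F(T_1)\cap F(T_2)\ne\emptyset$. With the perturbation set to zero, their scheme is

$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n,\qquad n\ge0, \tag{1}$$

where the weights are nonnegative and sum to one. They assume $\sum\alpha_n\beta_n=\sum\alpha_n\gamma_n=\infty$. Their weak and strong convergence arguments both rest on the assertion that the residual

$$\Delta(x)=\|x-T_1x\|+\|x-T_2x\|$$

tends to zero along the orbit; see [15, (3), (4), (8), (9)]. Example 2.5 below shows that these assumptions alone do not imply the assertion. It does hold when the weights stay away from zero, and we determine how far it can then be made quantitative.

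Write the weight sequence $w$ as

$$\alpha_k=1-\mu_k,\qquad \beta_k=\mu_k(1-\rho_k),\qquad \gamma_k=\mu_k\rho_k,$$

and call $\rho_k\in[0,1]$ the *ratio*. We say that $w$ is *$\delta$-admissible* if $\mu_k,\rho_k\in[\delta,1-\delta]$ for all $k$, where $0<\delta\le\frac14$. Let

$$R_n(w)=\sup\Delta(x_n),$$

the supremum being over all $H,C,T_1,T_2$ as above and all $x_0\in C$ with $d(x_0,F)\le1$. We measure the changes of the ratio by

$$\operatorname{osc}_n(w)=\max_{j,k<n}|\rho_j-\rho_k|,\qquad \operatorname{var}_{q,n}(w)=\big\|(\rho_k-\rho_{k-1})_{1\le k<n}\big\|_{\ell^q},$$

and put

$$\theta(q)=\frac{q}{3q-2}\quad(1\le q\le2),\qquad \theta(q)=\frac{q}{4q-4}\quad(2\le q<\infty),\qquad\theta(\infty)=\frac14 .$$

Our main result, Theorem 3.4, states that for $n\ge1$ and $0<s\le1$,

$$\sup_{\operatorname{osc}_n(w)\le s}R_n(w)\asymp n^{-1/4}+s^{1/2},\qquad \sup_{\operatorname{var}_{q,n}(w)\le s}R_n(w)\asymp n^{-1/4}+s^{\theta(q)}, \tag{2}$$

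where $w$ ranges over the $\delta$-admissible sequences. Here $X\lesssim Y$ means $X\le MY$ with $M$ depending only on $\delta$, and $\asymp$ means that both inequalities hold. The second terms in (2) do not decay with $n$. Note that (2) describes the worst weights in each class, and not every individual sequence in it.

The closest earlier estimates treat a changing operator as an error term; see Liang, Fadili and Peyré [13, Section 6] and Bravo, Cominetti and Pavez-Signé [4, Section 4.3]. Suppose that $\rho_k=\rho+O(k^{-\nu})$. For the residual of the averaged mapping $(1-\rho)T_1+\rho T_2$, Corollaries 3.5 and 4.6 of [4], which hold in normed spaces, give decay when $\nu>\frac12$ and the unperturbed rate when $\nu>1$. We show that in the present setting every $\nu>0$ gives decay of both individual residuals, and that $\nu=\frac12$ is the exact threshold for their unperturbed rate $n^{-1/4}$. For comparison, Reich and Zalas [16] obtain individual residuals $o(n^{-1/2})$ for cyclic projections onto subspaces. We know of no earlier matching bounds for (1) with a varying ratio.

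We use three standard facts.

**Lemma 1.2.** [2] If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex, and $A=I-T$ satisfies $\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle$ for all $x,y\in C$.

**Lemma 1.3.** [6] If $X_0,\dots,X_{n-1}$ are square-integrable martingale differences and $b>0$, then

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i<j}X_i\Big|>b\Big)\le b^{-2}\sum_{i<n}\mathbb EX_i^2 .$$

**Lemma 1.4.** [2] A mapping $J:H\to H$ is the resolvent of a maximal monotone operator if and only if $2J-I$ is nonexpansive.

Section 2 contains the upper bounds, and Section 3 constructs linear examples that match them. Section 4 applies these results to convergent weights, to single orbits and to resolvents.

## 2 Upper Bounds

In this section $d(x_0,F)\le1$, the point $p\in F$ is nearest to $x_0$, and $\Delta_k=\Delta(x_k)$. For $\rho\in[0,1]$ put

$$A_\rho=I-(1-\rho)T_1-\rho T_2,\qquad Q_\rho(x)=(1-\rho)\|x-T_1x\|^2+\rho\|x-T_2x\|^2 .$$

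Then $x_{k+1}=x_k-\mu_kA_{\rho_k}x_k$, and

$$\|A_\rho x\|\le\Delta(x),\qquad\|A_\rho x-A_{\rho'}x\|\le|\rho-\rho'|\,\Delta(x). \tag{3}$$

Parts (a) and (b) of the next lemma are the usual Fejér estimates. Part (c) is a quadratic form of the perturbation estimate in [13, Lemma 7].

**Lemma 2.1.** The following hold for all weights, all $x\in C$ and all $\rho\in[0,1]$.

(a) $\max\{\rho(1-\rho)\Delta(x)^2,\|A_\rho x\|^2\}\le Q_\rho(x)\le2\langle A_\rho x,x-p\rangle$.

(b) $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\mu_k(1-\mu_k)Q_{\rho_k}(x_k)$.

(c) $\|A_{\rho_k}x_{k+1}\|\le\|A_{\rho_k}x_k\|$. If $\mu_k<1$, then also

$$\|A_\rho x_{k+1}\|^2\le\|A_\rho x_k\|^2+\frac{\mu_k}{1-\mu_k}(\rho_k-\rho)^2\Delta_k^2 .$$

**Proof.** The left inequality in (a) follows from the Cauchy–Schwarz inequality and convexity. The right one is Lemma 1.2 for $T_1$ and $T_2$ with $y=p$. Expanding $\|x_k-p-\mu_kA_{\rho_k}x_k\|^2$ and using (a) gives (b).

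For (c) we may assume $\mu_k>0$. Put $v=A_\rho x_k$, $z=A_\rho x_{k+1}-v$ and $y=A_{\rho_k}x_k-v$. Lemma 1.2 gives $\|z\|^2\le-2\mu_k\langle z,v+y\rangle$. Therefore

$$\|v+z\|^2-\|v\|^2\le-\frac{1-\mu_k}{\mu_k}\|z\|^2-2\langle z,y\rangle .$$

If $\rho=\rho_k$, then $y=0$ and the first assertion follows. If $\mu_k<1$, the right side is at most $\frac{\mu_k}{1-\mu_k}\|y\|^2$, and (3) gives the second. □

**Theorem 2.2.** Let $w$ be $\delta$-admissible, $n\ge1$, $0<s\le1$ and $1\le q\le\infty$.

(a) If $\operatorname{osc}_n(w)\le s$, then $R_n(w)\lesssim n^{-1/4}+s^{1/2}$.

(b) If $\operatorname{var}_{q,n}(w)\le s$, then $R_n(w)\lesssim n^{-1/4}+s^{\theta(q)}$.

**Proof.** By Lemma 2.1(a) and (b), $\|x_k-p\|\le1$ and

$$\sum_{k\ge0}\Delta_k^2\lesssim1,\qquad \Delta_k^2\lesssim\|A_\rho x_k\|\quad\text{for every }\rho\in[\delta,1-\delta]. \tag{4}$$

(a) Choose $m<n$ with $\Delta_m^2\lesssim1/n$. Sum Lemma 2.1(c) with $\rho=\rho_0$ over $m\le k<n$. By (3) and (4),

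$$\|A_{\rho_0}x_n\|^2\lesssim\Delta_m^2+s^2\sum_k\Delta_k^2\lesssim n^{-1}+s^2 .$$

The second inequality in (4) now gives $\Delta_n^4\lesssim n^{-1}+s^2$.

(b) Since $x_n$ does not depend on $\rho_n$, we may take $\rho_n=\rho_{n-1}$. Put $v_k=\|A_{\rho_k}x_k\|$ and $s_k=|\rho_k-\rho_{k-1}|$. Lemma 2.1(c) and (3) give

$$v_k\le v_{k-1}+s_k\Delta_k,\qquad 1\le k\le n. \tag{5}$$

Let $q'$ be the conjugate exponent of $q$.

Suppose first that $q\ge2$, and let $L=\min\{n,\lceil s^{-q'}\rceil\}$. By (4), some $m$ with $n-L\le m<n$ satisfies $v_m\le\Delta_m\lesssim L^{-1/2}$. From (4), (5) and Hölder's inequality,

$$v_n\lesssim L^{-1/2}+\Big(\sum_{m<k\le n}s_k^2\Big)^{1/2}\le L^{-1/2}\big(1+sL^{1/q'}\big)\le3L^{-1/2}.$$

Hence $\Delta_n\lesssim L^{-1/4}\le n^{-1/4}+s^{q'/4}$, and $q'/4=\theta(q)$.

Now let $q\le2$. Choose $m<n$ with $v_m\lesssim n^{-1/2}$, and put $v=\max_{m\le k\le n}v_k$. By (4), the vector $(\Delta_k)_{m<k\le n}$ has $\ell^2$-norm $\lesssim1$ and $\ell^\infty$-norm $\lesssim v^{1/2}$. Its $\ell^{q'}$-norm is therefore $\lesssim v^{1/q-1/2}$, and (5) yields

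$$v\lesssim n^{-1/2}+s\,v^{1/q-1/2}.$$

Thus $v\lesssim n^{-1/2}$ or $v\lesssim s^{2q/(3q-2)}$. Since $\Delta_n\lesssim v^{1/2}$, the assertion follows. □

When the ratio is constant, the numbers $\mu_k$ may approach $0$ or $1$.

**Theorem 2.3.** If $\rho_k=\rho\in\,]0,1[$ for all $k$ and $\tau_n>0$, then $R_n(w)\le(\rho(1-\rho))^{-1/2}\tau_n^{-1/4}$.

**Proof.** Put $r=\|x_n-p\|$. By Lemma 2.1, $\|A_\rho x_k\|$ is nonincreasing and $\tau_n\|A_\rho x_n\|^2\le1-r^2$. Consequently,

$$\rho(1-\rho)\Delta_n^2\le2r\sqrt{1-r^2}\,\tau_n^{-1/2}\le\tau_n^{-1/2}.\qquad\square$$

**Remark 2.4.** Theorem 2.2 extends to $N$ nonexpansive mappings with a common fixed point, with constants depending also on $N$. Let $\rho_k$ be a probability vector with entries at least $\delta$, measure differences in the maximum norm, and put $\Delta(x)=\sum_i\|x-T_ix\|$. The only change in the proof is that $\delta/N$ replaces $\rho(1-\rho)$ in Lemma 2.1(a).

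By (4), $\Delta_n\to0$ along every orbit with admissible weights. The next example shows that divergence of the two series in [15] is not enough for this. Moving an orbit slowly along an orthonormal sequence is a familiar device; see [9, 11].

**Example 2.5.** Let $\{e_j,e_j',e_j'':j\ge1\}$ be an orthonormal basis of $H$, and put $n_j=100\cdot2^j$. Define two orthogonal operators as follows.

- $T_2$ rotates the span of $e_j,e_j',e_j''$ about $e_j+e_j'+e_j''$ through the angle $4\pi/(3n_j)$, in the direction $e_j\to e_j'\to e_j''$.
- $T_1$ fixes $e_1$, sends $e_j'$ to $-e_j'$, and rotates the plane of $e_j'',e_{j+1}$ through $\pi/n_j$, from $e_j''$ towards $e_{j+1}$.

Take $\alpha_k=\frac12$. For $j=1,2,\dots$ in turn, make $2n_j$ steps with $\gamma_k=\frac12$ and then $n_j$ steps with $\beta_k=\frac12$. Clearly $\sum\alpha_k\beta_k=\sum\alpha_k\gamma_k=\infty$.

The average of the identity and a plane rotation through $2\varphi$ is $\cos\varphi$ times the rotation through $\varphi$, and $1-\cos^m\varphi\le m\varphi^2/2$. Hence the three groups of $n_j$ steps carry $e_j$ to $e_j'$, $e_j'$ to $e_j''$, and $e_j''$ to $e_{j+1}$, each with error at most $3/n_j$. The orbit of $x_0=e_1$ therefore passes within $\sum_j9/n_j=0.09$ of every $e_j'$, and

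$$\limsup_{n\to\infty}\|x_n-T_1x_n\|\ge2-0.18>0 .$$

This contradicts relation (3) of [15]. It is not a counterexample to the convergence statements of that paper.

## 3 Lower Bounds

We first show that no choice of weights improves on $n^{-1/4}$. Shifts and sums of Bernoulli variables already appear in the theory for one mapping [1, 5]. Here we use two shifts that differ in one sign.

**Theorem 3.1.** For every weight sequence $w$ and every $n\ge1$, there are two signed permutation matrices and a unit vector $x_0$ such that

$$\Delta(x_n)\ge\tfrac32\big(1+4\sqrt{\tau_n}\big)^{-1/2}\ge\tfrac{\sqrt3}{2}\,n^{-1/4}.$$

**Proof.** On $\mathbb R^{n+1}$ let $T_i(y_0,\dots,y_n)=(y_1,\dots,y_n,(-1)^iy_0)$. Then $0\in F$ and $\Delta(y)\ge\|T_1y-T_2y\|=2|y_0|$.

Let $\pi=(\pi_0,\dots,\pi_n)$ be the law of a sum of independent Bernoulli variables with means $\mu_0,\dots,\mu_{n-1}$. Its variance is $\tau_n$. For $j<n$ we have $x_{k+1}(j)=(1-\mu_k)x_k(j)+\mu_kx_k(j+1)$, so $x_n(0)=\langle\pi,x_0\rangle$. The choice $x_0=\pi/\|\pi\|$ gives $\Delta(x_n)\ge2\|\pi\|$.

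By Chebyshev's inequality, $\pi$ puts mass at least $\frac34$ on at most $1+4\sqrt{\tau_n}$ integers. Hence $\|\pi\|\ge\frac34(1+4\sqrt{\tau_n})^{-1/2}$. Finally, $\tau_n\le n/4$. □

Together with Theorem 2.3 and the trivial bound $R_n(w)\le4$, this shows that $R_n(w)$ has exact order $(1+\tau_n)^{-1/4}$ for a fixed ratio in $]0,1[$. For the weights of [15, Example 2.4], the order is $(\log n)^{-1/4}$.

In Theorem 3.1, a profile travels towards the coordinate where the mappings differ. It arrives with width about $\sqrt{\tau_n}$, because averaging spreads it out. In the next construction the two mappings transport the profile at different speeds. The varying ratio then compresses the profile, so that its width on arrival does not depend on the length of the journey.

**Lemma 3.2.** There are absolute constants $K\ge1$ and $c_0>0$ with the following property. Let $\mu\in[\frac14,\frac34]$, $g,\omega\ge1$, $\kappa\in[0,\frac18]$ and $a=K(g\omega)^2$. Write $t=u/a$. Suppose that $\rho\in[0,1]$ and $G,h\in C^2([a,\infty[)$ satisfy, for all $u\ge a$:

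(i) $G(a)=0$ and $\varrho(u):=\rho+h(u)\in[0,1]$;

(ii) for $l=0,1,2$,

$$|G^{(l)}(u)|\le6g\,t^{\kappa}\Big(\frac\omega u\Big)^l,\qquad|h^{(l)}(u)|\le\frac{6}{g\omega}\,t^{-\kappa}\Big(\frac\omega u\Big)^l;$$

(iii) $h'G\ge0$ and $\big|\int_a^uh'G-\frac34\log t\big|\le1$.

Then there are linear nonexpansive operators $T_1,T_2$ on $H=L^2(a,\infty)\oplus\mathbb R$ such that, for every $n\ge1$, the iteration (1) with

$$\mu_k=\mu,\qquad\rho_k=\varrho\big(a+\mu(n-1-k)\big)\qquad(0\le k<n)$$

and a suitable $x_0$ with $\|x_0\|\le1$ satisfies $\Delta(x_n)\ge c_0/(g\sqrt\omega)$.

**Proof.** We assume $K\ge84$ and fix its value in Step 3. All implicit constants in this proof are absolute and independent of $K$.

*Step 1. The operators.* For $u\ge a$ put

$$\phi_0(u)=u,\qquad\phi_1(u)=u+1+\varrho(u)G(u),\qquad\phi_2(u)=u+1-(1-\varrho(u))G(u).$$

By (i) and (ii),

$$|\phi_i(u)-u|\le7g\,t^\kappa,\qquad|\phi_i'(u)-1|\le\frac{42g\omega}{a}\,t^{\kappa-1}\le\frac12 . \tag{6}$$

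Since $G(a)=0$, the maps $\phi_1,\phi_2$ are increasing diffeomorphisms of $[a,\infty[$ onto $[a+1,\infty[$. Define

$$T_i(f,z)=\Big(\sqrt{\phi_i'}\;f\circ\phi_i,\ (-1)^i\int_a^{a+1}f\Big),\qquad i=1,2 .$$

The first component has squared norm $\int_{a+1}^\infty f^2$, and the square of the second is at most $\int_a^{a+1}f^2$. Hence $\|T_i\|\le1$. Moreover,

$$\Delta(f,z)\ge\|T_1(f,z)-T_2(f,z)\|\ge2\Big|\int_a^{a+1}f\Big| . \tag{7}$$

Put $m_j=a+\mu j$ and $t_j=m_j/a$. Let $I_0,I_1,\dots$ be independent, with $I_j$ equal to $0,1,2$ with respective probabilities $1-\mu$, $\mu(1-\varrho(m_j))$ and $\mu\varrho(m_j)$. For $u\ge a$ set

$$U_0=u,\qquad U_{j+1}=\phi_{I_j}(U_j),\qquad\Pi_n=\prod_{j<n}\phi_{I_j}'(U_j).$$

If $f_k$ is the first component of $x_k$, then (1) says that $f_{n-j}(u)=\mathbb E\big[\phi_{I_j}'(u)^{1/2}f_{n-j-1}(\phi_{I_j}(u))\big]$. Iterating, we obtain

$$f_n(u)=\mathbb E\big[\Pi_n^{1/2}f_0(U_n)\big]. \tag{8}$$

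*Step 2. The mean motion.* The drift at time $j$ is

$$b_j(u):=\mathbb E\phi_{I_j}(u)-u=\mu+\mu\big(h(u)-h(m_j)\big)G(u).$$

Thus $b_j(m_j)=m_{j+1}-m_j$, and

$$\sigma_j:=b_j'(m_j)=\mu\,h'(m_j)G(m_j)\in[0,36/m_j].$$

Since $b_j''=\mu\big(h''G+2h'G'+(h-h(m_j))G''\big)$, condition (ii) gives

$$|b_j''(u)|\lesssim\omega/m_j^2\qquad\text{if }u\ge a\text{ and }|u-m_j|\le m_j/2 . \tag{9}$$

Comparison with an integral shows that

$$\sum_{j\ge0}t_j^{-r}\lesssim a\qquad\text{for all }r\ge\tfrac54 . \tag{10}$$

Let $D_j=\prod_{i<j}(1+\sigma_i)$. By (ii), $|(h'G)'(u)|\le72\omega/u^2$. Together with $|\log(1+\sigma_i)-\sigma_i|\le\sigma_i^2$, this gives

$$\Big|\log(1+\sigma_i)-\int_{m_i}^{m_{i+1}}h'G\Big|\lesssim\frac{\omega}{m_i^2}.$$

By (10), the sum of these errors is $\lesssim\omega/a\le1$. So (iii) and (10) yield

$$D_j\asymp t_j^{3/4},\qquad\sum_{j\ge0}\frac{D_j}{m_j^2}\lesssim\frac1a . \tag{11}$$

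*Step 3. The position of the walk.* Fix $U_0=u\in[a,a+1]$. Define

$$\xi_j=U_{j+1}-U_j-b_j(U_j),\qquad Y_j=\phi_{I_j}'(U_j)-1,\qquad\zeta_j=Y_j-b_j'(U_j),$$

and let $\chi_j$ be the indicator of the event $|U_j-m_j|\le m_j/2$. Both $\xi_j$ and $\zeta_j$ have mean zero given $I_0,\dots,I_{j-1}$, and these variables determine $\chi_j$. By (6),

$$\chi_j|\xi_j|\lesssim g\,t_j^\kappa,\qquad\chi_j\big(|Y_j|+|\zeta_j|\big)\lesssim\frac{g\omega}{a}\,t_j^{\kappa-1}.$$

As $\kappa\le\frac18$, it follows from (10) and (11) that

$$\sum_j\frac{\chi_j\xi_j^2}{D_{j+1}^2}\lesssim g^2a,\qquad\sum_j\chi_j\big(Y_j^2+\zeta_j^2\big)\lesssim\frac{g^2\omega^2}{a}\le1 . \tag{12}$$

By Lemma 1.3, there is an absolute constant $L\ge1$, independent of $K$, such that the event

$$\Omega_u=\Big\{\max_{j\le n}\Big|\sum_{i<j}\frac{\chi_i\xi_i}{D_{i+1}}\Big|\le Lg\sqrt a\ \text{ and }\ \Big|\sum_{j<n}\chi_j\zeta_j\Big|\le L\Big\}$$

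has probability at least $\frac12$. Put $\ell=3Lg\sqrt a$, so that

$$\omega\ell/a=3L/\sqrt K . \tag{13}$$

We claim that, if $K$ is large enough, then on $\Omega_u$

$$|U_j-m_j|\le\ell D_j\le m_j/2\qquad(0\le j\le n). \tag{14}$$

By (11) and (13), $\ell D_j\lesssim(\ell/a)m_j\lesssim m_j/\sqrt K$. This proves the second inequality for large $K$.

The first inequality holds for $j=0$. Suppose that it holds for all $i<j$. For these $i$ we have $\chi_i=1$, and Taylor's formula with (9) gives

$$U_{i+1}-m_{i+1}=(1+\sigma_i)(U_i-m_i)+\xi_i+r_i,\qquad|r_i|\lesssim\frac{\omega\ell^2D_i^2}{m_i^2}.$$

By (11) and (13),

$$\sum_{i<j}\frac{|r_i|}{D_{i+1}}\lesssim\frac{\omega\ell^2}{a}\lesssim\frac{\ell}{\sqrt K}.$$

We now fix the absolute constant $K$ so large that this sum is at most $\ell/3$ as well. Dividing the recursion by $D_{i+1}$ and summing, we get

$$\frac{|U_j-m_j|}{D_j}\le|u-a|+\frac\ell3+\frac\ell3\le\ell .$$

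This proves (14).

*Step 4. The derivative of the walk.* On $\Omega_u$, the estimates (9), (11), (13) and (14) give

$$\sum_{j<n}|b_j'(U_j)-\sigma_j|\lesssim\omega\ell\sum_j\frac{D_j}{m_j^2}\lesssim1 .$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,

$$\log\Pi_n\ge\sum_{j<n}\sigma_j+\sum_{j<n}\big(b_j'(U_j)-\sigma_j\big)+\sum_{j<n}\zeta_j-\sum_{j<n}Y_j^2 .$$

The first sum is at least $\log D_n$. On $\Omega_u$ we have $\chi_j=1$ for all $j<n$. The other three sums are therefore bounded by absolute constants, by the preceding estimate, the definition of $\Omega_u$ and (12). Thus $\Pi_n\gtrsim D_n$ on $\Omega_u$.

*Step 5. The starting point.* Let

$$J=[m_n-\ell D_n,\,m_n+\ell D_n]\cap[a,\infty[,\qquad f_0=(2\ell D_n)^{-1/2}\mathbf 1_J,\qquad x_0=(f_0,0).$$

Then $\|x_0\|\le1$. The integrand in (8) is nonnegative, and $U_n\in J$ on $\Omega_u$. Hence

$$f_n(u)\gtrsim\mathbb P(\Omega_u)\,D_n^{1/2}(\ell D_n)^{-1/2}\gtrsim\ell^{-1/2}\qquad\text{for all }u\in[a,a+1].$$

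Since $\ell=3L\sqrt K\,g^2\omega$, the conclusion follows from (7). □

We apply the lemma to an oscillating ratio and to a monotone one.

**Theorem 3.3.** Let $n\ge1$ and $\mu_k=\mu\in[\frac14,\frac34]$. In each of the following cases there are ratios $\rho_0,\dots,\rho_{n-1}$, linear nonexpansive operators $T_1,T_2$ on a separable Hilbert space, and a point $x_0$ with $\|x_0\|\le1$ that have the stated properties.

(a) For every $\omega\ge6$:

$$|\rho_k-\tfrac12|\le\frac3{2\omega},\qquad\operatorname{var}_{2,n}\le\frac3\omega,\qquad\operatorname{var}_{\infty,n}\le\frac3{2\omega^2},\qquad\Delta(x_n)\ge\frac{c_0}{\sqrt\omega}.$$

(b) For every $g\ge6$ and $\rho\in[6/g,1]$:

$$\rho\ge\rho_0\ge\dots\ge\rho_{n-1}\ge\rho-\frac6g,\qquad\operatorname{var}_{\infty,n}\le\frac1{g^3},\qquad\Delta(x_n)\ge\frac{c_0}g .$$

**Proof.** (a) In Lemma 3.2 take $g=1$, $\kappa=0$, $\rho=\frac12$ and

$$G(u)=\sin(\omega\log t),\qquad h(u)=-\frac3{2\omega}\cos(\omega\log t).$$

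Conditions (i) and (ii) follow by differentiation. Also $h'G=\frac3{2u}\sin^2(\omega\log t)$, whose integral from $a$ to $u$ is $\frac34\log t-\frac3{8\omega}\sin(2\omega\log t)$. So (iii) holds.

The increments of the ratio satisfy $|h(m_{j+1})-h(m_j)|\le3\mu/(2m_j)$. The variation bounds follow from $a\ge\omega^2$ and $\mu^2\sum_jm_j^{-2}\le2/a$.

(b) Take $\omega=1$, $\kappa=\frac18$ and

$$G(u)=g\big(t^{1/8}-t^{-7/8}\big),\qquad h(u)=-\frac6g\,t^{-1/8}.$$

Again (i) and (ii) follow by differentiation. Here $h'G=\frac3{4u}(1-t^{-1})$, with integral $\frac34\log t-\frac34(1-t^{-1})$, so (iii) holds. Finally, $0<h'\le3/(4ga)\le g^{-3}$, which gives the monotonicity and the bound on the increments. □

We can now prove the main result.

**Theorem 3.4.** Let $0<\delta\le\frac14$, $n\ge1$, $0<s\le1$ and $1\le q\le\infty$. With suprema over $\delta$-admissible weights and constants depending only on $\delta$,

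$$\sup_{\operatorname{osc}_n(w)\le s}R_n(w)\asymp n^{-1/4}+s^{1/2},\qquad\sup_{\operatorname{var}_{q,n}(w)\le s}R_n(w)\asymp n^{-1/4}+s^{\theta(q)} .$$

Both relations remain true if $\alpha_k=\frac12$ is prescribed and $T_1,T_2$ are required to be orthogonal matrices of unrestricted size. For $q\le2$, the second remains true if $\{\rho_k\}$ is also required to be monotone.

**Proof.** The upper bounds are Theorem 2.2. For the lower bounds take $\mu_k=\frac12$. Theorem 3.1 with $\rho_k=\frac12$ supplies the term $n^{-1/4}$. The other term comes from Theorem 3.3, with $\rho_k=\rho_{n-1}$ for $k\ge n$. Write $\theta=\theta(q)$.

For the oscillation, use Theorem 3.3(a) with $\omega=6/s$. Then $\operatorname{osc}_n\le s$ and $\Delta(x_n)\gtrsim s^{1/2}$.

For $q>2$, use Theorem 3.3(a) with $\omega=6s^{-2\theta}$. Then $\Delta(x_n)\gtrsim s^\theta$ and

$$\operatorname{var}_{q,n}\le\operatorname{var}_{2,n}^{2/q}\operatorname{var}_{\infty,n}^{1-2/q}\le3\omega^{-2+2/q}=3\omega^{-1/(2\theta)}\le s .$$

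For $q\le2$, use Theorem 3.3(b) with $\rho=\frac12$ and $g=24s^{-\theta}$. Then $\Delta(x_n)\gtrsim s^\theta$ and

$$\operatorname{var}_{q,n}\le\operatorname{var}_{1,n}^{1/q}\operatorname{var}_{\infty,n}^{1-1/q}\le6g^{-3+2/q}=6g^{-1/\theta}\le s .$$

In all three cases $\rho_k\in[\frac14,\frac34]$, so the weights are $\delta$-admissible.

To pass to orthogonal matrices we use Egerváry's dilation [7]. Let $E$ be the finite-dimensional span of the images of $x_0$ under all words of length at most $n+1$ in $T_1,T_2$, and put $S_i=P_ET_i|_E$. On $E^{n+2}$ define the orthogonal operators

$$O_i(y_0,\dots,y_{n+1})=\big(S_iy_0+(I-S_iS_i^*)^{1/2}y_{n+1},\ (I-S_i^*S_i)^{1/2}y_0-S_i^*y_{n+1},\ y_1,\dots,y_n\big).$$

Start from $(x_0,0,\dots,0)$. The last coordinate remains zero under words of length at most $n$ in $O_1,O_2$. Hence, for any word of length at most $n+1$, the first coordinate is the same word in $T_1,T_2$ applied to $x_0$. The residual at time $n$ for $O_1,O_2$ is therefore at least $\Delta(x_n)$. □

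## 4 Applications

The weights in Theorem 3.3 depend on the final time $n$. To obtain results for one infinite sequence of weights, we join long blocks by means of the following lemma.

**Lemma 4.1.** Let $T_1,T_2$ be linear and nonexpansive, let $\|x_0\|\le1$, and let $x_1,\dots,x_n$ be generated by $\frac14$-admissible triples $w_0,\dots,w_{n-1}$. There is an index $m\le n/2$ with the following property. If the iteration starts at $x_m$ and uses any $l$ triples followed by $w_m,\dots,w_{n-1}$, then its residual at time $l+n-m$ is at least $\Delta(x_n)-Mln^{-1/2}$. Here $M$ is an absolute constant and $\|x_m\|\le1$.

**Proof.** By (4), some $m\le n/2$ satisfies $\Delta(x_m)\lesssim n^{-1/2}$. Each step of (1) is a nonexpansive mapping that moves $x_m$ by at most $\Delta(x_m)$. So the first $l$ steps end within $l\Delta(x_m)$ of $x_m$, and the remaining steps end within the same distance of $x_n$. The conclusion follows because $\Delta$ is $4$-Lipschitz. □

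The first application determines how fast the ratio must settle for the rate $n^{-1/4}$ to be guaranteed.

**Theorem 4.2.** (a) Let $w$ be $\delta$-admissible and $\nu\ge0$. If $\rho_k=\rho+O(k^{-\nu})$ for some $\rho$, or if $\rho_{k+1}-\rho_k=O(k^{-2\nu})$, then

$$R_n(w)=O\big(n^{-\min\{\nu/2,\,1/4\}}\big).$$

(b) Let $0\le\nu<\frac12$ and $0<\eta\le\frac14$. There is a weight sequence with

$$\alpha_k=\tfrac12,\qquad|\rho_k-\tfrac12|\le\eta(k+1)^{-\nu},\qquad|\rho_{k+1}-\rho_k|\le(k+1)^{-2\nu}$$

for which $\limsup_nn^{\nu/2}R_n(w)>0$. In particular, for $\nu=0$ the sequence $R_n(w)$ does not tend to zero.

**Proof.** (a) Restart the iteration at time $\lfloor n/2\rfloor$, when the distance to $F$ is still at most one. Then apply Theorem 2.2(a), or Theorem 2.2(b) with $q=\infty$.

(b) Begin with $\rho_0=\frac12$. Suppose that $l$ triples have been chosen and that the last has ratio $\frac12$. For a large $n$ put $\omega=2\eta^{-1}(2n)^\nu$. Append the block of Theorem 3.3(a) with $\mu=\frac12$, shortened as in Lemma 4.1. Then append $\lceil\omega\rceil$ triples whose ratios return to $\frac12$ in equal steps.

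If $n$ is large, at most $2n$ triples have now been chosen. The new ratios lie within $3/(2\omega)\le\eta(2n)^{-\nu}$ of $\frac12$, and their increments are at most $3/(2\omega^2)\le(2n)^{-2\nu}$. The increment at the junction is at most $3/(2\omega)$, which is at most $l^{-2\nu}$ for large $n$. Thus the required bounds on the weights hold.

By Lemma 4.1, there is a time $N\ge n/2$, not beyond the triples chosen so far, with

$$R_N(w)\ge c_0\omega^{-1/2}-Mln^{-1/2}\ge\tfrac12c_0\omega^{-1/2},$$

again for large $n$. Hence $N^{\nu/2}R_N(w)\gtrsim\sqrt\eta$. Repeating the construction proves (b). □

The second application concerns a single orbit of a single pair of operators.

**Theorem 4.3.** Let $\varepsilon_n>0$ tend to zero and let $0<\eta\le\frac14$. There are linear nonexpansive operators $T_1,T_2$ on a separable Hilbert space, a point $x_0$, and weights with $\alpha_k=\frac12$ and nonincreasing ratios $\rho_k\in[\frac12-\eta,\frac12]$, such that

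$$\limsup_{n\to\infty}\frac{\|x_n-T_1x_n\|+\|x_n-T_2x_n\|}{\varepsilon_n}=\infty .$$

**Proof.** For $i\ge1$ put $\rho^{(i)}=\frac12-\eta+2^{1-i}\eta$ and $g_i=6\cdot2^i/\eta$. Theorem 3.3(b), with these parameters and $\mu=\frac12$, gives arbitrarily long blocks whose ratios are nonincreasing and lie in $[\rho^{(i+1)},\rho^{(i)}]$.

Append one such block for each $i$ in turn, shortened as in Lemma 4.1. Choose it so long that the loss in that lemma is at most $c_0/(2g_i)$ and that its final time $N_i$ satisfies $\varepsilon_{N_i}\le8^{-i}$. This defines one monotone weight sequence. For each $i$ it also gives a pair of operators on a space $H_i$ and a starting point $y_i$ with $\|y_i\|\le1$, whose residual at time $N_i$ is at least $c_0/(2g_i)$.

Take the direct sums of these operators on $\bigoplus_iH_i$, and start from $x_0=(2^{-i}y_i)_{i\ge1}$. By linearity,

$$\Delta(x_{N_i})\ge\frac{2^{-i}c_0}{2g_i}=\frac{c_0\eta}{12}\,4^{-i}.$$

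Therefore $\Delta(x_{N_i})/\varepsilon_{N_i}\to\infty$. □

This slowness belongs to the last iterate. By (4), $\min_{k<n}\Delta(x_k)=O(n^{-1/2})$ for all admissible weights.

Finally, we consider the resolvent scheme of [15, Theorem 4.1] without perturbations.

**Corollary 4.4.** Both relations in (2) remain true when the supremum defining $R_n(w)$ is restricted to resolvents of two maximal monotone operators with a common zero.

**Proof.** Resolvents are nonexpansive, so the upper bounds apply. For the lower bounds, take the examples in the proof of Theorem 3.4 with $\mu=\frac14$ in place of $\frac12$, and put $J_i=\frac12(I+T_i)$. By Lemma 1.4, $J_1$ and $J_2$ are resolvents, and $0$ is a common zero of the corresponding operators. The iteration for $J_1,J_2$ with $\mu_k=\frac12$ and the same ratios has the same orbit, and its residual is $\frac12\Delta(x_n)$. □
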